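# The price of nesting: optimal confidence intervals and b-values for combining many biased estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensitivity analysis for one unbiased and $K$ possibly biased estimators reports a confidence interval for each vector of bias bounds. The b-value separates significant from insignificant results because these intervals are nested: relaxing a bound can only enlarge the interval. We determine what nesting costs in the Gaussian model. For every $K$ and every vector of variances, we find, up to constants, the smallest worst-case ratio between the length of a nested family and the length attainable at each bias bound separately. We also construct a family that attains it. This price is bounded exactly when the sum of the variance ratios, each truncated at one, is bounded. Its largest possible order is $\sqrt{K/\log K}$. For a common variance $\sigma^2$, we find the optimal length for every number of trusted estimators, with the exact constant when that number is $o(K)$. When half of the estimators are assumed unbiased, nesting alone raises the optimal length from order $\sigma/\sqrt K$ to order $\sigma/\sqrt{\log K}$.

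## 1 Introduction

Evidence about a parameter often comes from many sources, each of which is open to a different doubt. Two examples motivate this paper.

**Example 1.1.** A small randomized trial is supplemented by several observational studies. The studies differ in size and in how well they control confounding, and readers disagree about which of them to trust. A report that serves all readers must allow a separate bias bound for each study.

**Example 1.2.** In Mendelian randomization, many genetic variants give nearly independent instrumental variable estimates of one effect. Each variant may violate the exclusion restriction by its own amount. A sensitivity analysis in the style of Conley et al. (2012) then has one parameter per instrument.

For one fixed vector of bias bounds, nearly shortest confidence intervals are well understood (Donoho, 1994; Armstrong and Kolesár, 2018a). Point estimation with unknown bounds has been studied for one biased estimator (Bickel, 1984; Armstrong et al., 2025) and for several (Chakraborty and Maity, 2026).

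Lin, Bickel and Ding (2026) proposed reporting a nested family of intervals indexed by the bounds. They summarize it by the *b-value*, the boundary at which significance is lost. They calibrate intervals around three given estimators and favor procedures with larger b-values. Zou and Ding (2026) develop a related analysis for meta-analysis with one common bound. These papers do not identify the best possible family. We ask:

> *How short can nested confidence intervals be, and how large must an effect be for the b-value to exceed a given bias bound?*

One might expect nesting to cost little, since each interval is told its bias bound and needs to cover only under that bound. We show that it can remove almost all the benefit of pooling. Theorem 3.1 gives the order of its price for every design. Theorems 4.1 and 4.2 give the optimal lengths when the biased estimators have equal variances. The lower bounds hold for all nested families, whatever their centers and however their lengths depend on the data.

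The cost arises because nested intervals are automatically valid for bias bounds chosen after seeing the data. This is the closure principle of multiple testing (Marcus et al., 1976). Goeman and Solari (2011) and Tian et al. (2023) discuss the cost of post hoc selection for closed testing, and Masten and Poirier (2020) construct simultaneous bands for breakdown frontiers. Projecting a confidence ellipsoid, as in Scheffé (1953), gives a nested family that loses a factor $O(\sqrt K)$. To our knowledge, no minimax lower bound on the cost of nesting was available, nor any description of how that cost depends on the variances.

**Notation.** Let $[K]=\{1,\dots,K\}$. Absolute values and inequalities for vectors are coordinatewise. For $S\subset[K]$, let $1_S$ be its indicator vector, $\gamma(S)=\sum_{j\in S}\gamma_j$ and $b(S)=\max_{j\in S}b_j$, with $b(\emptyset)=0$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $\bar\Phi(c_\alpha)=\alpha$. The level $\zeta\in(0,1/5]$ is fixed. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\zeta$.

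## 2 Problem setup and a review of inference at one bias bound

### 2.1 Problem setup

We use the model of Lin et al. (2026, Section 5).

**Assumption 2.1.** The estimators $\hat\tau_0\sim N(\tau,\sigma_0^2)$ and $\hat\tau_j\sim N(\tau+\Delta_j,\sigma_j^2)$, $j\in[K]$, are independent. The variances are known, and $\tau$ and $\Delta=(\Delta_1,\dots,\Delta_K)$ are unknown.

Write $P_{\tau,\Delta}$ for their law and $\gamma_j=\sigma_0^2/\sigma_j^2$ for the variance ratios. We choose units so that $\sigma_0=1$.

**Definition 2.1.** Let $\mathcal C=\{\mathcal C(b):b\in[0,\infty)^K\}$ be a family of closed, possibly empty intervals computed from the estimators.

1. It is *valid* if $P_{\tau,\Delta}\{\tau\in\mathcal C(b)\}\ge1-\zeta$ whenever $|\Delta|\le b$.
2. It is *nested* if $\mathcal C(b)\subset\mathcal C(b')$ whenever $b\le b'$.

These are the coverage requirement and the first monotonicity condition of Lin et al. (2026). Their b-value is the boundary between $\{b:0\in\mathcal C(b)\}$ and the region of significance $\{b:0\notin\mathcal C(b)\}$.

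**Definition 2.2.** The *length* of $\mathcal C$ at $b$ is
$$
\mathrm{len}(\mathcal C,b)=\inf\big\{r\ge 0:\ P_{\tau,\Delta}\{|\mathcal C(b)|\le r\}\ge1-\zeta\ \text{ for all }\tau\text{ and all }|\Delta|\le b\big\}.
$$
Let $r^*(b)$ be its infimum over all valid families, nested or not. The *price of nesting* is
$$
A(\gamma)=\inf_{\mathcal C\text{ valid and nested}}\ \sup_b\ \frac{\mathrm{len}(\mathcal C,b)}{r^*(b)}.
$$

### 2.2 Inference at one bias bound: a review

At a single $b$, it suffices to pool $\hat\tau_0$ with the estimators whose bounds are small.

**Lemma 2.1.** We have $r^*(b)\asymp r(b)$, where
$$r(b)=\min_{S\subset[K]}\big\{b(S)+(1+\gamma(S))^{-1/2}\big\}.$$

This is an instance of the theory of Donoho (1994), and Chakraborty and Maity (2026, Theorem 2) give the same rate for estimation. Appendix B contains a short proof.

## 3 The price of nesting, optimal intervals, and the b-value

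### 3.1 The price for every design

We group the estimators by precision. Let $\Gamma=\sum_{j:\gamma_j\le1}\gamma_j$ and $u_m=2^m/\log(e+\Gamma)$. Define the classes
$$
G_0=\{j:\gamma_j\le u_0\},\qquad G_m=\{j:u_{m-1}<\gamma_j\le u_m\}\quad(m\ge1).
$$
Their sizes are $n_m=|G_m|$ for $m\ge1$ and $n_0=\lceil\gamma(G_0)/u_0\rceil$. Thus very imprecise estimators count only through their total precision.

Rank the nonempty classes by decreasing size, breaking ties arbitrarily. Let $i_m$ be the rank of $G_m$, let $\ell_m=\log(e\,i_m)$, and put
$$
D=D(\gamma)=\max_{m:\,G_m\ne\emptyset}\ \frac{n_m}{\log(1+n_m/\ell_m)}.\tag{3.1}
$$

**Theorem 3.1.** For every $K\ge1$ and every $\gamma\in(0,\infty)^K$,
$$A(\gamma)\asymp\sqrt{D(\gamma)}.$$

The theorem follows from Lemma 2.1 and Theorems 3.2 and 3.3 below. Formula (3.1) reflects two sources of cost. A class of $n$ comparable estimators contributes about $n/\log n$, and $M$ different scales of precision contribute about $\log M$. The two interact when many classes are large.

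**Corollary 3.1.**

1. $\sup_\gamma A(\gamma)^2\asymp K/\log(1+K)$.
2. If all $\gamma_j$ equal $g$, then $A(\gamma)^2\asymp1+K\min\{g,1/\log(1+K)\}$.
3. If $\gamma_j=2^j$, then $A(\gamma)^2\asymp\log(eK)$.
4. Along any sequence of designs, $A(\gamma)$ is bounded if and only if $\sum_j\min(\gamma_j,1)$ is bounded.

### 3.2 Confidence intervals that attain the price

For a candidate value $x$ of $\tau$, define the residuals left after allowing for the bias:
$$
z_j^\pm(x,b)=\sqrt{\gamma_j}\,\{\pm(\hat\tau_j-x)-b_j\}.
$$
We reject $x$ when too many residuals are large. Exceedance counts are familiar from higher criticism (Donoho and Jin, 2004). Here the weights and thresholds must be balanced across classes.

Let $\kappa=19+\log(2/\zeta)$. Consider each pair $(m,k)$ of integers with $m\ge1$, $G_m\neq\emptyset$ and $1/2\le2^k\le16D^2$. Let $H_m$ be the union of the classes $G_{m'}$ with $m'\ge1$ and $n_{m'}\le n_m$. Set
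$$
L_m=\max(\ell_m,\sqrt D),\qquad \lambda=\log(eD/L_m),\qquad \delta^2=\frac{32\kappa D}{2^ku_m},
$$
$$
\theta_j=\delta\sqrt{\gamma_j},\qquad v_j=\lambda\theta_j^2,\qquad y_j=L_m\theta_j^2/D,\qquad w_j=\max(1,y_j).
$$
When $v_j\ge1$, define $t_j$ by $\bar\Phi(t_j)=e^{-w_j}y_j/v_j^2$. Finally, let
$$
T_{m,k}(z)=\sum_{j\in H_m:\ v_j\ge1}w_j\,1(z_j>t_j).
$$
Our family is
$$
\mathcal C^*(b)=\big\{x:\ |\hat\tau_0-x|\le c_{\zeta/4},\ \ T_{m,k}(z^\pm(x,b))\le\kappa L_m\text{ for all }(m,k)\text{ and both signs}\big\}.
$$
Each constraint on $T_{m,k}$ bounds $x$ by a weighted quantile, so $\mathcal C^*(b)$ can be computed by sorting.

**Theorem 3.2.** The family $\mathcal C^*$ is valid and nested. If $|\Delta|\le b$ and $S\subset[K]$, then with probability at least $1-\zeta$, every $x\in\mathcal C^*(b)$ satisfies
$$
|x-\tau|\le2b(S)+C\sqrt{\frac{D}{1+\gamma(S)}},
$$
where $C$ depends only on $\zeta$.

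### 3.3 The lower bound and the b-value

The following form of the closure principle drives the lower bounds.

**Lemma 3.1.** If $\mathcal C$ is valid and nested, then
$$P_{\tau,\Delta}\{\tau\in\mathcal C(b)\text{ for all }b\ge|\Delta|\}\ge1-\zeta.$$

Indeed, this event equals $\{\tau\in\mathcal C(|\Delta|)\}$.

**Theorem 3.3.** For every valid nested family $\mathcal C$, there exist $b$, $\Delta$ and $\tau$ such that
$$
|\Delta|\le b,\qquad \tau\gtrsim\sqrt D\,r(b),\qquad P_{\tau,\Delta}\{0\in\mathcal C(b),\ \tau\in\mathcal C(b)\}>2/5 .
$$

To see the idea, take unit variances. Suppose that a quarter of the estimators have mean $\theta$ and the rest have mean zero. If $\tau=\theta$, an analyst may correctly trust that quarter. If $\tau=0$, one can inspect the data and select, among the unbiased three quarters, a subset that looks like a sample from $N(\theta,1)$. When $\theta$ is a small multiple of $1/\sqrt{\log K}$, the data and the trusted set have almost the same joint law in both situations. Lemma 3.1 forces the interval to contain zero in the second situation, and hence also in the first.

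Theorems 3.2 and 3.3 also settle the power of the b-value. For $\mathcal C^*$, any correct bound $b$ lies in the region of significance with probability at least $1-\zeta$ once $|\tau|$ exceeds a constant multiple of $\sqrt D\,r(b)$. No valid nested family has this property with a factor of smaller order than $\sqrt D$.

### 3.4 Comparison with intervals around a prespecified estimator

The interval $\mathcal C^*(b)$ can be empty. This means that the data refute the bound $b$, as in the model check of Zou and Ding (2026). This possibility is needed.

**Proposition 3.1.** If $\mathcal C$ is valid and nested and $\mathcal C(0)$ is never empty, then for every $S\subset[K]$,
$$\max\{\mathrm{len}(\mathcal C,1_S),\ \mathrm{len}(\mathcal C,1_{S^c})\}\ge1/20.$$

This is an interval analogue of the obstruction to adaptive estimation in Chakraborty and Maity (2026, Theorem 6). It applies to the precision-weighted, pretest and soft-thresholding families of Lin et al. (2026). When $K=2$ and $\gamma_1=\gamma_2=g$, each of them loses a factor of order at least $\sqrt{1+g}$ at some $b$. The loss of $\mathcal C^*$ is bounded.

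## 4 Optimal lengths with equal variances

The price describes the worst bias bound. We now describe the cost at each level of trust. Suppose that $\sigma_1=\dots=\sigma_K=\sigma$. For $s\in[K]$ and $\beta\ge0$, let
$$
\mathrm{len}(\mathcal C;s,\beta)=\sup\{\mathrm{len}(\mathcal C,b):\ b_j\le\beta\text{ for at least }s\text{ indices }j\}.
$$
Without nesting, Lemma 2.1 shows that the optimal value has order $\min\{1,\beta+\sigma/\sqrt s\}$. Define
$$
\psi(s,K)=\frac1{\sqrt s}+\frac{\log(K/s)}{\sqrt{\log\{e+(K-s)^2/K\}}}.
$$
Let $\mathcal C^\circ(b)$ consist of all $x$ with $|\hat\tau_0-x|\le c_{\zeta/6}$ such that, for both signs and all integers $t\ge1$,
$$
\max_jz_j^\pm(x,b)\le c_{\zeta/(6K)},\qquad
\frac1K\sum_{j=1}^Ke^{tz_j^\pm(x,b)-t^2/2}\le1+\frac{2e^{t^2}}{\sqrt{\zeta K}}.\tag{4.1}
$$

**Theorem 4.1.** The family $\mathcal C^\circ$ is valid and nested. For every valid nested family $\mathcal C$ and all $s$ and $\beta$,
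$$
\mathrm{len}(\mathcal C^\circ;s,\beta)\ \lesssim\ \min\{1,\ \beta+\sigma\psi(s,K)\}\ \lesssim\ \mathrm{len}(\mathcal C;s,\beta).
$$

Take $\sigma\le1$ and $\beta=0$. Then the rate $\sigma/\sqrt K$ survives only if $O(\sqrt K)$ estimators are doubted. Doubting any fixed fraction of them raises the length to order $\sigma/\sqrt{\log K}$. If $\mathcal C$ treats the estimators symmetrically, this loss occurs for every trusted set of the given size.

**Theorem 4.2.** Suppose that $K/s\to\infty$ and $\sigma(\sqrt{2\log K}-\sqrt{2\log s})\to0$. Then
$$
\inf_{\mathcal C\text{ valid and nested}}\mathrm{len}(\mathcal C;s,0)=(2+o(1))\,\sigma\big(\sqrt{2\log K}-\sqrt{2\log s}\big).
$$
The intersection of the $K$ intervals $\hat\tau_j\pm(b_j+\sigma c_{\zeta/(2K)})$ attains this value.

**Remark 4.1.** The rate $\psi$ also governs inference on a normal mean when a fraction $1-s/K$ of the observations is missing not at random (Ma et al., 2024, 2026). Related tail arguments appear in Luo and Gao (2024), and our upper bound in Theorem 4.1 follows the same principle. The missing-data lower bounds do not apply here, because the procedure sees the doubted estimators and knows that they are Gaussian. Theorem 4.1 shows that nesting imposes the same rate even though nothing is missing and the trusted set is fixed in advance.

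## 5 Analyses with fewer sensitivity parameters

An analyst can avoid most of the price by restricting the bias bounds in advance.

**Proposition 5.1.**

1. Fix a partition of $[K]$ into $d$ groups, and restrict $b$ to be constant within groups. Some valid nested family on these bounds satisfies $\mathrm{len}(\mathcal C,b)\lesssim\sqrt{d/\log(1+d)}\;r(b)$.
2. Fix $a\in[0,\infty)^K$, and restrict $b$ to the ray $\{ta:t\ge0\}$. Some valid nested family on this ray satisfies $\mathrm{len}(\mathcal C,b)\lesssim\sqrt{\log\log\{e^e+\gamma([K])\}}\;r(b)$.

The iterated logarithm has the same origin as in the bandwidth snooping correction of Armstrong and Kolesár (2018b).

## 6 Discussion

Nesting makes a sensitivity analysis simultaneously valid, and $\sqrt D$ is the order of the resulting cost. The lower bounds in Theorems 3.3, 4.1 and 4.2 use nesting only through Lemma 3.1. They therefore apply to all simultaneous confidence bands over bias bounds.

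We have not optimized the constants in $\mathcal C^*$, and its thresholds should be calibrated before use in small problems. Dependent estimators and the exact constant in Theorem 3.1 remain open.

## References

Armstrong, T. B., Kline, P. and Sun, L. (2025). Adapting to misspecification. arXiv:2305.14265.

Armstrong, T. B. and Kolesár, M. (2018a). Optimal inference in a class of regression models. *Econometrica* 86.

Armstrong, T. B. and Kolesár, M. (2018b). A simple adjustment for bandwidth snooping. *Rev. Econ. Stud.* 85.

Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. *Ann. Statist.* 12.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Ann. Statist.* 49.

Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

Conley, T. G., Hansen, C. B. and Rossi, P. E. (2012). Plausibly exogenous. *Rev. Econ. Stat.* 94.

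Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

Donoho, D. L. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.

Goeman, J. J. and Solari, A. (2011). Multiple testing for exploratory research. *Statist. Sci.* 26.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Lin, Z., Bickel, P. J. and Ding, P. (2026). Introducing the b-value: combining unbiased and biased estimators from a sensitivity analysis perspective. arXiv:2602.16310.

Luo, Y. and Gao, C. (2024). Adaptive robust confidence intervals. arXiv:2410.22647.

Ma, T., Verchand, K. A., Berrett, T. B., Wang, T. and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

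Ma, T., Verchand, K. A., Gao, C. and Samworth, R. J. (2026). Adaptive confidence intervals with missing data. arXiv:2609.28336.

Marcus, R., Peritz, E. and Gabriel, K. R. (1976). On closed testing procedures with special reference to ordered analysis of variance. *Biometrika* 63.

Masten, M. A. and Poirier, A. (2020). Inference on breakdown frontiers. *Quant. Econ.* 11.

Scheffé, H. (1953). A method for judging all contrasts in the analysis of variance. *Biometrika* 40.

Tian, J., Chen, X., Katsevich, E., Goeman, J. and Ramdas, A. (2023). Large-scale simultaneous inference under dependence. *Scand. J. Stat.* 50.

Zou, M. and Ding, P. (2026). Bias-aware meta-analysis: beyond fixed-effect and random-effects meta-analyses. arXiv:2610.32183.

## Appendix A. Proofs of the main results

Write $Z_j=\sqrt{\gamma_j}(\hat\tau_j-\tau-\Delta_j)$. If $|\Delta|\le b$, then for every $h$ and $S$,
$$
z_j^\pm(\tau,b)\le\pm Z_j\ \ (j\in[K]),\qquad
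z_j^\pm\big(\tau\mp\{2b(S)+h\},b\big)\ge\pm Z_j+h\sqrt{\gamma_j}\ \ (j\in S).\tag{A.1}
$$
We use the following standard facts about divergences.

- $\mathrm{TV}\{N(\mu,\mathrm{Id}),N(\mu',\mathrm{Id})\}\le\|\mu-\mu'\|_2/2$.
- $\mathrm{TV}\le\sqrt{\chi^2}/2$, and $1+\chi^2$ multiplies over products.
- $\mathrm{TV}(P^{\otimes K},Q^{\otimes K})^2\le K\,\mathrm H^2(P,Q)$, where $\mathrm H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Lemma A.1.**

1. Every nonempty class satisfies $1\le\ell_m\le D$, $n_m\le D^2$ and $n_m\le2D\log(eD/\ell_m)$.
2. $\gamma(G_0)\le4D$ and $1/u_0\le\log(e+4D^2)$.
3. If $H\subset[K]\setminus G_0$ has at most $N$ members in each class, then for every $g>0$,
$$\sum_{j\in H:\gamma_j\le g}\gamma_j\le4Ng,\qquad\sum_{j\in H:\gamma_j\ge g}\gamma_j^{-1}\le4N/g.$$

*Proof.* Put $x=n_m/\ell_m$ and $y=D/\ell_m$. By (3.1), $x\le y\log(1+x)\le y\min(x,\sqrt x)$. Hence $y\ge1$ and $x\le y^2$. It follows that $n_m\le D^2$ and $n_m\le D\log(1+y^2)\le2D\log(ey)$.

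If $\gamma(G_0)>D$, then $\Gamma>D$, so $\gamma(G_0)\le n_0u_0\le2D\log(eD)/\log(e+D)\le4D$. Every class contributing to $\Gamma$ has $u_m<2$, so $\Gamma\le D^2\sum_{m:u_m<2}u_m\le4D^2$.

For the last part, sum $Nu_m$ over $u_m<2g$, and sum $2N/u_m$ over $u_m\ge g$. ∎

### A.1 Proof of Theorem 3.2

Each $T_{m,k}$ is nondecreasing and lower semicontinuous. Hence $\mathcal C^*(b)$ is a closed interval and grows with $b$.

Fix $(m,k)$, and write $T=T_{m,k}$ and $L=L_m$. Then $1\le L\le D$ and $\lambda\ge1$. We claim that $n_m\le4D\lambda$. If $L=\ell_m$, this is immediate from Lemma A.1. If $L=\sqrt D$, it follows from the same lemma and $\lambda\ge\frac12\log(eD)$. Lemma A.1(3) now gives
$$
\sum_{j\in H_m:v_j\ge1}v_j^{-1}\le16D\lambda,\qquad\sum_{j\in H_m:v_j<1}\theta_j^2\le16D.\tag{A.2}
$$
For $v_j\ge1$, we have
$$\bar\Phi(t_j)=e^{-w_j}\frac{L}{D\lambda v_j}\le e^{-\lambda}\le e^{-1}.$$
Thus $t_j$ is well defined, and $t_j\ge a_0\sqrt\lambda$ for a universal constant $a_0>0$.

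**Coverage.** By (A.2),
$$\log E\,e^{T(\pm Z)}\le\sum_{j\in H_m:v_j\ge1}\bar\Phi(t_j)e^{w_j}\le16L.$$
By (A.1) and Markov's inequality, each constraint on $T$ excludes $\tau$ with probability at most $e^{-(\kappa-16)L}$. There are at most $6+2\log_2D$ values of $k$, and $3L\ge2\ell_m+\sqrt D$. The sum of these probabilities is therefore at most
$$
2(6+2\log_2D)e^{-\sqrt D}\,e^{-(\kappa-19)}\sum_{i\ge1}(ei)^{-2}\le e^{-(\kappa-19)}=\zeta/2.
$$
The constraint on $\hat\tau_0$ fails with probability $\zeta/2$, so $\mathcal C^*$ is valid.

**The contribution of one shifted estimator.** Let $B=\max(6,10/a_0)$. We show that, whenever $v_j\ge1$,
$$
E\exp\{-w_j1(Z_j+B\theta_j>t_j)\}\le e^{-y_j/4}.\tag{A.3}
$$
Drop the index $j$.

Suppose first that $y\ge1$. Then $\theta^2\ge D/L=e^{\lambda-1}\ge\lambda$ and $y\le\theta^2$. Consequently
$$
t^2/2\le-\log\bar\Phi(t)=y+\log(D\lambda^2\theta^2/L)\le\theta^2+4\log\theta^2\le5\theta^2.
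$$
So $t\le4\theta$, and $P(Z+B\theta\le t)\le\bar\Phi(2\theta)\le e^{-y}/2$. The expectation in (A.3) is at most $\frac32e^{-y}\le e^{-y/2}$.

Suppose next that $y<1$, so that $w=1$. Let $q=\bar\Phi(t-B\theta)$. If $t\le B\theta$, then $q\ge1/2\ge y/2$. Otherwise, the inequality $\bar\Phi(t-h)\ge\bar\Phi(t)e^{th-h^2/2}$, valid for $h\ge0$, gives
$$
q\ge\bar\Phi(t)e^{tB\theta/2}\ge\frac{y}{ev^2}\,e^{5\sqrt v}\ge y.
$$
In either case the expectation equals $1-(1-e^{-1})q\le e^{-y/4}$. This proves (A.3).

**Length.** If $\gamma(S)<8D$, the claimed bound follows from the constraint on $\hat\tau_0$. Otherwise let
$$S'=\{j\in S\setminus G_0:\ \gamma_j>\gamma(S)/(16D^2)\}.$$
By Lemma A.1, removing $G_0$ loses precision at most $\gamma(S)/2$, and removing the other small estimators loses at most $\gamma(S)/4$. Hence $\gamma(S')\ge\gamma(S)/4$.

Among the classes meeting $S'$, let $G_m$ have the largest size $n_m$. Then $S'\subset H_m$, and any member of $S'\cap G_m$ shows that $u_m/2<\gamma(S)<16D^2u_m$. So there is an allowed $k$ with $2^ku_m\le\gamma(S)<2^{k+1}u_m$. For this pair,
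$$\delta^2\gamma(S')\ge8\kappa D,\qquad\delta^2\le64\kappa D/\gamma(S).$$
Let $x=\tau-2b(S)-B\delta$. All summands of $T$ are nonnegative, so (A.1)–(A.3) give
$$
P\{T(z^+(x,b))\le\kappa L\}\le\exp\Big[\kappa L-\frac{L}{4D}\{\delta^2\gamma(S')-16D\}\Big]\le e^{-(\kappa-4)L}\le\zeta/2.
$$
Outside this event, $x$ and all smaller values are excluded. The same argument with $z^-$ excludes all values above $\tau+2b(S)+B\delta$. ∎

### A.2 Labelled models

Fix a valid nested family $\mathcal C$ and a number $\bar b>0$. For $I\in\{0,1\}^K$, let $b^I=\bar b\,(1-I)$. Thus label $I_j=1$ declares estimator $j$ unbiased.

A *labelled model with target $x$* is a joint law of the estimators and $I$, generated as follows. Draw $\Delta$ from a prior, and draw the estimators from $P_{x,\Delta}$. Then assign $I$ by any randomized rule, which may use both $\Delta$ and the estimators, subject to $|\Delta|\le b^I$. The labels are *blind* if they are independent of the estimators given $\Delta$. We use two facts.

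**(L1)** With probability at least $1-\zeta$, we have $x\in\mathcal C(b^J)$ for every $J\in\{0,1\}^K$ with $J\le I$. This is Lemma 3.1, applied conditionally on $\Delta$.

**(L2)** Suppose that the labels are blind, and that the event $\{x',x''\in\mathcal C(b^I),\ I\in\mathcal J\}$ has probability greater than $2/5$ for some set $\mathcal J$. Conditioning on $(\Delta,I)$ gives fixed $I\in\mathcal J$ and $|\Delta|\le b^I$ with $P_{x,\Delta}\{x',x''\in\mathcal C(b^I)\}>2/5$. In particular, $\mathrm{len}(\mathcal C,b^I)\ge|x'-x''|$.

### A.3 Proof of Theorem 3.3

The proof of Lemma 2.1 gives the result when $D$ is bounded. We may therefore assume that $D$ exceeds a large universal constant.

**Step 1: one estimator.** Let $0<\theta^2\le1/2$. Let $Y$ be normal with unit variance and a random mean, equal to $\theta$ with probability $1/4$ and to zero otherwise. Put $f_1=\frac14\phi(\cdot-\theta)$ and $f_0=\frac34\phi$. We define two laws of $Y$ and its label.

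- Under $P_\theta$, the label is one exactly when the mean is $\theta$. The densities on labels one and zero are $f_1$ and $f_0$.
- Under $Q_\theta$, the label is zero if the mean is $\theta$. If the mean is zero, the label is one with probability $\min\{1,f_1(Y)/f_0(Y)\}$. The two densities are $\min(f_0,f_1)$ and $\max(f_0,f_1)$.

With $p=1/(2\theta^2)\ge1$,
$$
\begin{aligned}
\chi^2(P_\theta\|Q_\theta)&=\int_{f_1>f_0}(f_1-f_0)^2\Big(\frac1{f_0}+\frac1{f_1}\Big)\le2\int f_1\Big(\frac{f_1}{f_0}\Big)^p\\
&=\tfrac12\,3^{-p}e^{p(p+1)\theta^2/2}\le e^{-p+p^2\theta^2}=e^{-1/(4\theta^2)}.
\end{aligned}\tag{A.4}
$$

**Step 2: choosing classes.** Let the class attaining (3.1) have size $n$ and rank $i$. Put $\ell=\log(ei)$ and $\lambda=\log(1+n/\ell)$, so that $D=n/\lambda$.

If $\ell\le\sqrt D$, let $\mathcal M$ index all classes of rank at most $i$. If $\ell>\sqrt D$, keep only those that also have $m\ge1$ and $u_{m-1}\ge D$. By Lemma A.1(2), this removes at most $2+\log_2(D/u_0)=O(\log D)$ classes, whereas $i>e^{\sqrt D-1}$. In both cases $|\mathcal M|\ge i/2$, and $n_m\ge n$ for all $m\in\mathcal M$.

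Let $a=1/20$. For each $m\in\mathcal M$, we construct a set $F_m\subset G_m$, a shift $\delta_m\le3a$, and laws $P_m,Q_m$ for the estimators and labels in $F_m$. All means will be $0$ or $\delta_m$. Under $P_m$, label one marks exactly the estimators with mean $\delta_m$. Under $Q_m$, it marks only estimators with mean zero. Writing $S_m=\{j\in F_m:I_j=1\}$, we will have
$$
\chi^2(P_m\|Q_m)\le e^{a^2\ell}-1,\qquad
\delta_m^2\gamma(F_m)\gtrsim D,\qquad
P_m\{\gamma(S_m)<\gamma(F_m)/8\}\le0.06.\tag{A.5}
$$

*Case $n\le400\ell$.* Here $D\le400\ell$, so $\ell>\sqrt D$. Let $F_m=\{j\}$ for any $j\in G_m$, and note that $\gamma_j\ge D\ge\ell$. Put $\delta_m=a\sqrt{\ell/\gamma_j}\le a$. Give $j$ label one under both laws, with mean $\delta_m$ under $P_m$ and mean zero under $Q_m$. Then (A.5) holds.

*Case $n>400\ell$.* Choose $F_m\subset G_m$ with $nu_m/2\le\gamma(F_m)\le nu_m$. For $m\ge1$, any $n$ members will do. For $m=0$, add members until their total precision first exceeds $(n-1)u_0$. Put $\delta_m=a/\sqrt{\lambda u_m}$, so that $\delta_m^2\gamma(F_m)\ge a^2D/2$.

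We have $\lambda\ge1$. If $\ell>\sqrt D$, then $u_m\ge1$ and $\delta_m\le a$. If $\ell\le\sqrt D$, then $n\ge D$ gives $\lambda\ge\frac12\log D$, while $1/u_0\le3\log D$. Hence $\delta_m\le3a$ in both cases.

Let $P_m$ and $Q_m$ be the products over $j\in F_m$ of the laws in Step 1, with $Y=\sqrt{\gamma_j}\hat\tau_j$ and $\theta=\delta_m\sqrt{\gamma_j}\le a$. Since $\gamma_j\le u_m$, (A.4) bounds the sum of the individual divergences by
$$
\sum_{j\in F_m}e^{-2\lambda u_m/\gamma_j}\le\sum_{j\in F_m}\frac{\gamma_j}{u_m}e^{-2\lambda}\le ne^{-2\lambda}\le\frac{\ell^2}{n}\le a^2\ell.
$$
This gives the first claim in (A.5). Under $P_m$, the variable $\gamma(S_m)$ has mean $\gamma(F_m)/4$ and variance at most $\frac3{16}u_m\gamma(F_m)$. Chebyshev's inequality bounds the probability in (A.5) by $24/n\le0.06$.

**Step 3: hiding the class.** Let $Q$ be the product of the $Q_m$. Give all remaining estimators mean zero and label zero, and give $\hat\tau_0$ mean zero. This is a labelled model with target zero and $\bar b=1$. Let $b^m=1_{S_m^c}$. By (L1), the event
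$$\mathcal E=\{0\in\mathcal C(b^m)\text{ for all }m\in\mathcal M\}$$
has $Q(\mathcal E)\ge1-\zeta$.

Replace $Q_m$ by $P_m$ for one uniformly chosen $m\in\mathcal M$. The likelihood ratios of the different classes are independent under $Q$ and have mean one. The resulting mixture therefore has $\chi^2$ divergence from $Q$ at most
$$
\frac{e^{a^2\ell}-1}{|\mathcal M|}\le2e\,a^2\ell e^{-\ell/2}\le4a^2.
$$
So for some $m$, the replacement lowers the probability of $\mathcal E$ by at most $a$. Fix this $m$, also move the mean of $\hat\tau_0$ to $\delta_m$, and call the resulting law $P$. Then $P(\mathcal E)\ge1-\zeta-5a/2$.

After setting the labels outside $F_m$ to zero, $P$ is a labelled model with target $\delta_m$, blind labels and bound $b^m$. By (L1) and (A.5),
$$
P\{0,\delta_m\in\mathcal C(b^m),\ \gamma(S_m)\ge\gamma(F_m)/8\}\ge1-2\zeta-0.125-0.06>2/5.
$$
On this event, $r(b^m)\le\gamma(S_m)^{-1/2}\lesssim\delta_m/\sqrt D$. Now (L2) gives the theorem with $\tau=\delta_m$. ∎

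### A.4 Proof of the upper bounds in Theorems 4.1 and 4.2

The constraints in (4.1) are continuous and monotone in the residuals, so $\mathcal C^\circ$ is a nested family of closed intervals. By (A.1) and Chebyshev's inequality, it fails to cover with probability at most
$$\zeta/3+\zeta/3+2\sum_{t\ge1}(\zeta/4)e^{-t^2}\le\zeta.$$
Its length is always at most $2c_{\zeta/6}$.

Let $|S|=s$ and $b(S)\le\beta$, and suppose that $\tau-2\beta-\sigma h\in\mathcal C^\circ(b)$. We bound $h$ on an event of probability at least $1-\zeta/2$. The upper endpoint is treated symmetrically.

**The maximum constraint.** Let $z=c_{\zeta/(6K)}$, and define $z'\le z$ by $\Phi(z')^s=\zeta/2$. With probability $1-\zeta/2$ we have $\max_{j\in S}Z_j\ge z'$, and then (A.1) gives $h\le z-z'$.

Here $\bar\Phi(z')\asymp1/s$, $z=\sqrt{2\log K}+O(1)$ and $z'=\sqrt{2\log s}+O(1)$. If $z'<0$, then $s$ is bounded and $z-z'=\sqrt{2\log K}+O(1)$. If $z'\ge0$, integrating the inequality $\phi(y)/\bar\Phi(y)\ge y$ from $z'$ to $z$ gives
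$$
z-z'\le\frac{2\log(K/s)+O(1)}{z+z'}.
$$
In either case $h\lesssim\{1+\log(K/s)\}/\sqrt{\log(eK)}$. This is $O(\psi(s,K))$ when $s<K/2$ or $K$ is bounded.

When $K/s\to\infty$, the same bounds give $h\le(1+o(1))(\sqrt{2\log K}-\sqrt{2\log s})$. The intersection in Theorem 4.2 is valid and nested and satisfies the maximum constraint, so this proves its upper bound.

**The exponential constraint.** Let $s\ge K/2$, $k=K-s$ and $t=\lfloor\{\log(e+k/\sqrt K)\}^{1/2}\rfloor$. By Chebyshev's inequality, with probability at least $1-\zeta/2$,
$$
\frac1s\sum_{j\in S}e^{tZ_j-t^2/2}\ge1-\frac{2e^{t^2/2}}{\sqrt{\zeta K}}.
$$
The right side is at least $1/2$ once $K$ exceeds a constant. Combining this with (A.1) and (4.1), and taking logarithms, gives
$$
th\le\log(K/s)+\frac{6e^{t^2}}{\sqrt{\zeta K}}\lesssim\log(K/s)+K^{-1/2}.
$$
Since $t^2\asymp\log(e+k^2/K)$, we obtain $h\lesssim\psi(s,K)$. ∎

### A.5 Proof of the lower bounds in Theorems 4.1 and 4.2

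Lemma 2.1 gives the lower bound $\min\{1,\beta+\sigma/\sqrt s\}$, up to a constant. It remains to obtain the second term of $\psi$, and we may take $\beta=0$ and $s<K$. In each model below, the pairs $(Y_j,I_j)$ with $Y_j=\hat\tau_j/\sigma$ are independent and identically distributed.

**Case 1: $s\le K/1000$.** Let
$$
p=\frac{100s}K,\qquad h=\log\frac{1-p}{2p},\qquad w=\sqrt{2\log(10^4s)},\qquad\theta^*=\sqrt{w^2+2h}-w.
$$
Put $\theta=\min\{\theta^*,1/(50\sigma)\}$ and $\bar b=2\sigma\theta$. Give $Y_j$ mean zero with probability $p$, and means $\pm\theta$ with probability $(1-p)/2$ each. The three components have densities $f=p\phi$ and $f_\pm=\frac{1-p}2\phi(\cdot\mp\theta)$.

The model $P$ has target zero and gives label one exactly to the estimators with mean zero. Its labels are blind. The model $Q_\pm$ has target $\pm\sigma\theta$. It gives label one only to estimators with mean $\pm\theta$, and does so with probability $\min(1,f/f_\pm)$ evaluated at $Y_j$.

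The law of $Y_j$ is the same in all three models. The total variation distance between $P$ and $Q_\pm$ for one pair is therefore
$$
\int(f-f_\pm)_+\le p\,\bar\Phi(h/\theta-\theta/2)\le p\,\bar\Phi(w)\le\frac1{100K}.
$$
Including $\hat\tau_0$ gives $\mathrm{TV}(P,Q_\pm)\le0.02$. By Chebyshev's inequality, $P(\sum_jI_j<s)\le0.011$. Applying (L1) to $Q_+$ and $Q_-$, we get
$$
P\Big\{-\sigma\theta,\ \sigma\theta\in\mathcal C(b^I),\ \sum_jI_j\ge s\Big\}\ge1-2\zeta-0.051>2/5.
$$
By (L2), $\mathrm{len}(\mathcal C;s,0)\ge2\sigma\theta$.

Finally, $\theta^*=2h/(\sqrt{w^2+2h}+w)$, where $h=\log(K/s)+O(1)$, $h\ge\log4.5$ and $w^2+2h=2\log K+O(1)$. Hence $\theta^*\asymp\log(K/s)/\sqrt{\log K}$, as Theorem 4.1 requires. If $K/s\to\infty$, then $\theta^*\sim\sqrt{2\log K}-\sqrt{2\log s}$. This completes the proof of Theorem 4.2.

**Case 2: $s>K/1000$.** Let $k=K-s$, $R^2=\log(e+k^2/K)$ and $a=10^{-4}$. Put
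$$
\theta=a\min\{k/(KR),\,1/\sigma\},\qquad \varepsilon=26R\theta,\qquad q=\lceil21R^2\rceil.
$$
Since $\log(K/s)\asymp k/K$ in this case, it suffices to prove $\mathrm{len}(\mathcal C;s,0)\ge\sigma\theta$.

We use moment matching (Lepski et al., 1999). For lower bounds in unlabelled mean-shift models, see Carpentier et al. (2021) and Kotekal and Gao (2024). Here we must match the labels as well, which requires the positivity property (A.6).

*A signed measure.* Bernstein's inequality states that a polynomial $f$ of degree at most $q$ satisfies $|f'(x)|\le q(R^2-x^2)^{-1/2}\max_{[-R,R]}|f|$ for $|x|<R$. Hence $|f(\theta)-f(0)|\le\varepsilon\max_{[-R,R]}|f|$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu_+-\nu_-$ on $[-R,R]$, of total variation norm at most $\varepsilon$, with $\int f\,d\nu=f(\theta)-f(0)$ for all these polynomials. Taking $f=1$ shows that $\nu_+$ and $\nu_-$ have a common mass $v\le\varepsilon/2$.

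Let $\mathsf e_x$ be the point mass at $x$. Put $\eta=\varepsilon e^{-4R^2}$ and $\omega=2\varepsilon\,\mathsf e_0+\eta(\mathsf e_{2R}+\mathsf e_{-2R})$. We claim that
$$
\phi*(\omega+\nu)\ge0\quad\text{everywhere}.\tag{A.6}
$$
For $|y|>6R$, this follows from $|\phi*\nu(y)|\le\varepsilon\phi(|y|-R)\le\eta\phi(|y|-2R)$.

For $|y|\le6R$, let $F(\mu)=e^{\mu y-\mu^2/2}$. On the complex circle $|\mu|=2R$ we have $|F|\le e^{14R^2}$. By Cauchy's estimates, the Taylor remainder of $F$ after degree $q$ is at most $e^{14R^2}2^{-q}|\mu|/R\le|\mu|/R$ in absolute value on $[-R,R]$. Therefore
$$
\frac{\phi*\nu(y)}{\phi(y)}=\int F\,d\nu\ge F(\theta)-1-\frac\theta R-\varepsilon\ge-8R\theta-\varepsilon\ge-2\varepsilon,
$$
which proves (A.6).

*Two labelled models.* Take $\bar b=2R\sigma$. The model $P$ has target zero and blind labels. Its densities on labels one and zero are
$$
f_1=\frac{(1-2\varepsilon-2\eta)\,\phi}{1+v}\ge\frac\phi2,\qquad f_0=\frac{\phi*(\omega+\nu_+)}{1+v}.
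$$
The model $Q$ has target $\sigma\theta$ and draws the mean of $Y_j$ from $(\mathsf e_\theta+\nu_-)/(1+v)$. Let $g$ be the resulting density of $Y_j$, and let $g_-=\phi*\nu_-/(1+v)$.

Under $Q$, draws from $\nu_-$ receive label zero. Draws from $\mathsf e_\theta$ receive label one with probability $(g-f_0)_+/(g-g_-)$ evaluated at $Y_j$. This is at most one because (A.6) says that $f_0\ge g_-$. The densities under $Q$ on labels one and zero are thus $g_1=(g-f_0)_+$ and $g_0=\min(g,f_0)$.

*Their distance.* Put $\rho=f_0+f_1-g$. Then $|f_1-g_1|\le|\rho|$, so $(\sqrt{f_1}-\sqrt{g_1})^2\le\rho^2/f_1$. Also, $g_0\ne f_0$ only where $\rho>f_1$, and there $(\sqrt{f_0}-\sqrt{g_0})^2\le f_0-g\le\rho^2/f_1$. Hence one pair has $\mathrm H^2\le4\int\rho^2/\phi$. Moreover,
$$
(1+v)\rho=\phi*(\mathsf e_0-\mathsf e_\theta+\nu)+\phi*\eta(\mathsf e_{2R}+\mathsf e_{-2R}-2\mathsf e_0).
$$
Every compactly supported finite signed measure $\xi$ satisfies
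$$\int\frac{(\phi*\xi)^2}\phi=\iint e^{xx'}d\xi(x)\,d\xi(x')=\sum_{i\ge0}\frac{(\int x^i\,d\xi)^2}{i!}.$$
For $\xi=\mathsf e_0-\mathsf e_\theta+\nu$, the moments vanish up to order $q$ and are at most $2\varepsilon R^i$ in absolute value afterwards. The sum is then at most $4\varepsilon^2\sum_{i>q}(e/21)^i\le4\varepsilon^2e^{-4R^2}$. For the second measure, the sum is at most $4\eta^2e^{4R^2}=4\varepsilon^2e^{-4R^2}$. Thus $\mathrm H^2\le64\varepsilon^2e^{-4R^2}$.

Since $\varepsilon\le26ak/K$ and $k^2/K\le e^{R^2}$, including $\hat\tau_0$ gives
$$\mathrm{TV}(P,Q)\le8\sqrt K\,\varepsilon e^{-2R^2}+a/2\le209a.$$
Under $P$, each label is zero with probability at most $5\varepsilon$. By Markov's inequality, more than $k$ labels are zero with probability at most $130a$. Applying (L1) to both models gives
$$
P\Big\{0,\ \sigma\theta\in\mathcal C(b^I),\ \sum_jI_j\ge s\Big\}\ge1-2\zeta-339a>2/5.
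$$
Now (L2) completes the proof. ∎

## Appendix B. Proofs of additional results

### B.1 Proof of Lemma 2.1

The precision-weighted mean of $\hat\tau_0$ and $(\hat\tau_j)_{j\in S}$ has absolute bias at most $b(S)$ and variance $\{1+\gamma(S)\}^{-1}$. This gives the upper bound.

For the lower bound, let $\tau=r(b)/8$, $\Delta_j=-\min(\tau,b_j)$ and $S=\{j:b_j<\tau\}$. Since $8\tau=r(b)\le\tau+\{1+\gamma(S)\}^{-1/2}$,
$$\mathrm{TV}(P_{\tau,\Delta},P_{0,0})\le\tfrac12\tau\sqrt{1+\gamma(S)}\le1/14.$$
So under $P_{\tau,\Delta}$, any valid $\mathcal C(b)$ contains both $0$ and $\tau$ with probability at least $1-2\zeta-1/14>2/5$. ∎

### B.2 Proof of Corollary 3.1

The function $d(n,\ell)=n/\log(1+n/\ell)$ increases in both arguments and is at most $n+\ell$. Also $n_m\le|G_m|$, so $n_m\le K/i_m$.

If $i_m\ge\log(1+K)$, then $d(n_m,\ell_m)\le K/\log(1+K)+\log(eK)$. Otherwise $d(n_m,\ell_m)\le d(K,\log\{e\log(1+K)\})$. Both bounds are $O(K/\log(1+K))$. This gives the upper bound in part 1, and part 2 gives the lower bound.

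In part 2 there is one class. If $g>u_0$, then $D=K/\log(1+K)$ and $g\gtrsim1/\log(1+K)$. If $g\le u_0$, then $\Gamma=Kg$ and $n_0=\lceil\Gamma\log(e+\Gamma)\rceil\le K$. Hence $1+Kg\asymp D\le K/\log(1+K)$.

In part 3 there are $K$ classes of size one, so $D=d(1,\log(eK))\asymp\log(eK)$.

For part 4, let $V=\sum_j\min(\gamma_j,1)$. We have $\sum_mn_m\le1+V\log(e+V)$, so $D$ is bounded if $V$ is. Conversely, Lemma A.1 gives $\Gamma\le4D^2$ and at most $e^{D-1}$ classes, each of size at most $D^2$. So $V$ is bounded if $D$ is. ∎

### B.3 Proof of Proposition 3.1

Give the estimators in $S$ mean zero and those in $S^c$ mean $1/10$. With $\tau=0$, the bound $1_{S^c}$ is correct. With $\tau=1/10$, the bound $1_S$ is correct. The two laws differ only through $\hat\tau_0$, so their total variation distance is at most $1/20$.

Suppose that both lengths are below $1/20$. Under the first law, with probability at least $1-4\zeta-1/20>0$, both intervals are shorter than $1/20$, one contains $0$, and the other contains $1/10$. They are then disjoint, although both contain the nonempty set $\mathcal C(0)$. This is a contradiction. ∎

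### B.4 Proof of Proposition 5.1

For part 1, replace each group by its precision-weighted mean. This leaves $r(b)$ unchanged, because the minimum defining $r(b)$ is attained at the empty set or at a sublevel set of $b$. Apply Theorem 3.2 and Corollary 3.1 to the $d$ pooled estimators.

For part 2, let $J=\lfloor\log_2\sqrt{1+\gamma([K])}\rfloor$ and $U_i=\{t\ge0:r(ta)\le2^{-i}\}$ for $0\le i\le J$. Each $U_i$ is a finite union of initial segments of $[0,\infty)$, one for each $S$. So a single set $S_i$ satisfies
$$t\max_{j\in S_i}a_j+\{1+\gamma(S_i)\}^{-1/2}\le2^{-i}\quad\text{for all }t\in U_i.$$
Let $\mathcal I_i$ be centered at the precision-weighted mean of $\hat\tau_0$ and $(\hat\tau_j)_{j\in S_i}$, with half-length $2^{-i}c_{\zeta/(2J+2)}$. Define
$$\mathcal C(ta)=\bigcap_{i:\,t\in U_i}\mathcal I_i.$$
This family is nested. It is valid by the union bound, since $c_{\zeta/(2J+2)}\ge1$. Using the largest $i$ with $t\in U_i$ bounds its length by $4c_{\zeta/(2J+2)}\,r(ta)\lesssim\sqrt{\log(J+2)}\,r(ta)$. ∎
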